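# The Best Rank Is Intermediate: A Rank–Frequency Law for Normalized Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks fit high frequencies slowly. On the sphere $\mathbb S^d$, stochastic gradient descent in the kernel regime needs about $k^{d+1}$ samples to learn the polynomials of degree at most $k$, although they form a space of dimension about $k^d$. It has been proposed that a low-rank bottleneck weakens this bias, that the best rank is intermediate, and that it moves with the target spectrum. We prove all three statements for low-rank random-feature networks with a normalized bottleneck and many parallel branches. At depth $L$ and rank $r$, with $\log k\ll L=k^{o(1)}$, the number of stable steps needed is $k^{d+\beta+o(1)}$, where $\beta$ is an explicit function of $L/(r\log k)$. It equals $1$ at full rank, diverges at small rank, and vanishes exactly when $r\sim 3L/(2\log k)$. At that rank, plain SGD has the best sample exponent of any algorithm. We also determine the mean Fourier spectrum at initialization, and we show that without normalization no rank improves the dense exponents.

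## 1 Introduction

A low-rank random-feature network alternates wide layers of frozen ReLU features with narrow trainable bottlenecks. The width of the bottleneck is the rank. Given a depth and a frequency, which rank learns that frequency fastest?

The question comes from [1]. That paper argues that rank controls spectral bias and that an intermediate rank beats both extremes. Its shell law is an upper bound whose dependence on rank is not computed, and its rank curves come from a proxy formula in which the location of the optimum is an input [1, eq. (78)]. Predicting the best rank is left open. Existing theory gives reason for doubt, since the tangent kernel of a wide ReLU network has the same spectral exponent at every fixed depth [6].

We show that the exponent does change once depth divided by rank is comparable to the logarithm of the frequency. A bottleneck multiplies small angles between inputs by a random factor of mean one and variance about $1/r$. Products of these factors usually shrink, but gradients are dominated by the rare products that grow. This concentrates the mean tangent kernel near the frequency $e^{3L/(2r)}$. The best rank places that frequency at the bandwidth of the target.

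**Contributions.**

- We determine the exponent of the learning time when all channel weights are trained, as a function of rank, depth and frequency (Theorem 3.2).
- We identify the best rank and show that it attains the optimal sample exponent (Corollary 3.3).
- We prove a two-sided Fourier shell law with a rank-dependent exponent (Theorem 4.1), and show that both gains disappear without normalization (Proposition 4.2).

Our setting differs from the mean-field model of [1] in three ways. We use Gaussian $n^{-1/2}$ scaling, we normalize the bottleneck, and we sum many independent branches. Training therefore takes place in the kernel regime.

## 2 Related Work

This section reviews the closest results and credits the ideas that we borrow.

**Spectral bias.** Rahaman et al. [15] and Basri et al. [5] related learning speed to frequency. On $\mathbb S^d$, the degree-$k$ eigenvalues of deep ReLU tangent and random-feature kernels have orders $k^{-d-1}$ and $k^{-d-3}$ [6]. Known remedies change the input encoding [18] or the data and loss [19], or add batch normalization [7]. Di Lillo et al. [9] study the spectrum at large depth without bottlenecks.

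**Bottlenecks and finite width.** The frozen-feature architecture is the multi-component network of Zhang et al. [20]. At infinite width it is a deep Gaussian process [2], and related dynamics are studied in [13]. Hanin and Nica [10] showed that depth over width governs the diagonal of the tangent kernel. Li and Nica [11] study the Markov chain of angles between two inputs, and Özkan and Hirsch [14] compute the expected measure of the kink set. We know of no earlier result that determines spectral exponents jointly in rank, depth and frequency.

**Branching processes.** Liang and Tran-Bach [12] interpret compositional kernels as Galton–Watson generating functions. We extend this to finite bottlenecks, which act like a random environment. The competition between one large jump and a favorable environment is familiar from Bansaye and Böinghoff [4]. Our exact angle moments are an instance of Selberg's eigenfunction principle [16].

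## 3 The Right Rank Removes the Spectral Bias

This section defines the model and the learning time, and states the main theorem.

Inputs are uniform on $\mathbb S^d$, with $d\ge1$ fixed. A layer maps a unit vector $u$ to $\sqrt{2/n}\sum_{j\le n}v_j\,\mathrm{ReLU}(w_j\cdot u)$. The $w_j$ are frozen, the $v_j$ are trained, and both start as standard Gaussians.

We work at $n=\infty$. The feature map $\Phi(u)=\sqrt2\,\mathrm{ReLU}(\langle\cdot,u\rangle)$ then takes values in Gaussian $L^2$, and by [8],

$$\langle\Phi(u),\Phi(u')\rangle=\kappa(u\cdot u'),\qquad \kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

A *branch* of depth $L\ge1$ and rank $r$ is

$$u_0=x,\qquad h_\ell=V_\ell\Phi(u_{\ell-1})\in\mathbb R^r,\quad u_\ell=\frac{h_\ell}{|h_\ell|}\quad(1\le\ell\le L),\qquad f(x)=V_{L+1}\Phi(u_L)\in\mathbb R. \tag{1}$$

The rows of the $V_\ell$ start as independent Gaussian white noises, and training adds $L^2$ functions to them. By homogeneity, (1) is an ordinary bias-free network with one RMS normalization at its last bottleneck.

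The network is the centered sum $F=M^{-1/2}\sum_{i\le M}(f_i-f_i^{\rm init})$ of $M$ independent branches. All the $V_\ell$ are trained by online SGD on $\frac12(F(x)-f^\star(x))^2$, with step size $\eta$.

### 3.1 Tangent-Kernel Formulation

At initialization, define

$$\Theta(x,x')=\mathbb E\langle\nabla_Vf(x),\nabla_Vf(x')\rangle,\qquad K(x,x')=\mathbb E f(x)f(x').$$

We write $r=\infty$ for the usual kernels of the dense infinite-width network. Both kernels are rotation invariant. Let $\lambda_j(\cdot)$ be the eigenvalue on harmonics of degree $j$, and note that $\operatorname{tr}\Theta=\Theta(x,x)$. The *learning time* is

$$T_r(k)=\frac{\operatorname{tr}\Theta}{\min_{j\le k}\lambda_j(\Theta)}.$$

**Proposition 3.1 (Meaning of the learning time).** *Let $5\le r<\infty$. As $M\to\infty$, each SGD iterate converges in probability, in $L^2(\mathbb S^d)$, to the corresponding iterate of*

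$$F_{t+1}=F_t-\eta\,(F_t(x_t)-f^\star(x_t))\,\Theta(x_t,\cdot),\qquad F_0=0. \tag{2}$$

*For every $r\ge4$, recursion (2) has the following properties.*

1. *If $\eta=1/\operatorname{tr}\Theta$ and $f^\star$ is a polynomial of degree at most $k$ with $\|f^\star\|_2=1$, the average of the first $t$ iterates has expected squared error at most $T_r(k)/t$.*
2. *For some such $f^\star$ and every $0<\eta\le2/\operatorname{tr}\Theta$, all iterates up to time $T_r(k)/8$, and their averages, have expected squared error at least $1/2$.*

We call $\eta\le2/\operatorname{tr}\Theta$ *stable*. It is exactly the condition that a step of (2) does not increase the error on its own sample.

No algorithm can learn this class from $o(k^d)$ samples. Indeed, $t$ observations leave at least a fraction $1-t/D$ of the variance of an isotropic Gaussian target in a space of dimension $D$, and here $D\asymp k^d$.

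Let $J=\chi_{r-1}/\chi_r$ be a ratio of independent chi variables, and put

$$\Lambda_r(p)=\log\mathbb EJ^p=\log\frac{\Gamma(\frac{r-1+p}2)\,\Gamma(\frac{r-p}2)}{\Gamma(\frac{r-1}2)\,\Gamma(\frac r2)},\qquad\Lambda_\infty=0 .$$

**Theorem 3.2 (Rank–frequency law).** *For $4\le r\le\infty$ and $k\ge2$, let*

$$I=\max_{3/2\le p\le3}\big\{(p-2)\log k-L\,(\Lambda_r(p)-\Lambda_r(2))\big\}.$$

*Then $T_r(k)\ge c_dL^{-2}k^de^{I}$. Moreover, along every sequence with*

$$k\to\infty,\qquad L=k^{o(1)},\qquad L/r=O(\log k), \tag{3}$$

*we have $T_r(k)=k^{d+o(1)}e^{I}$.*

**Corollary 3.3 (The best rank).** *Let $k\to\infty$ with $\log k\ll L=k^{o(1)}$ and $r\ge4$. If $L/(r\log k)\to a<\infty$, then $T_r(k)=k^{d+\beta(a)+o(1)}$, where*

$$\beta(a)=\begin{cases}1-2a,&0\le a\le 2/5,\\[2pt] (2-3a)^2/(8a),&2/5\le a\le1,\\[2pt] (5a-4)/8,&a\ge1.\end{cases}$$

*If $L/(r\log k)\to\infty$, then $T_r(k)$ is superpolynomial in $k$. Consequently,*

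$$T_r(k)=k^{d+o(1)}\quad\Longleftrightarrow\quad r=(1+o(1))\,\frac{3L}{2\log k}.$$

*Proof.* If $a<\infty$, then $r\to\infty$ and $r\Lambda_r(p)\to p(p-1)/2$. The limiting maximizer is $\frac12+\frac1a$, clipped to $[\frac32,3]$, which gives $\beta$. If $a=\infty$, the choice $p=\frac32$ gives $I\ge cL/r-\frac12\log k$. Since $\beta$ vanishes only at $2/3$, the equivalence follows by passing to subsequences. □

The theorem also covers a fixed rank $r\ge4$, which attains $k^{d+o(1)}$ at depth $L\sim\log k/\Lambda_r'(2)$. At a given depth, the best rank *decreases* with frequency. The proxy curves of [1] suggest the opposite direction.

**Proof idea.** We construct an integer-valued Markov chain $Z$ such that

$$\Theta(x,x')=\mathbb E\big[(Z_0+\dots+Z_L)\,\kappa(x\cdot x')^{Z_L}\big].$$

Frequency $k$ corresponds to $Z_L\approx k^2$. When $Z$ is large, each step multiplies it by approximately $J^2$. The three pieces of $\beta$ are three ways to reach $k^2$. At high rank, the chain jumps once and then grows. At intermediate rank, it grows steadily. At low rank, it overshoots and comes back. Appendices A–D give the full proof, and Appendix F proves Proposition 3.1.

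## 4 A Rank-Dependent Fourier Shell Law

This section gives the spectrum of the network function and isolates the role of normalization.

The number $\lambda_k(K)$ is the mean squared coefficient of $f$ on a unit harmonic of degree $k$. It is the spherical analogue, in expectation, of the shell average in [1].

**Theorem 4.1 (Shell law).** *Under (3), with $r\ge12$,*

$$\lambda_k(K)=k^{-d+o(1)}\exp\Big(-\max_{1/2\le p\le3}\{p\log k-L\Lambda_r(p)\}\Big).$$

*The same estimate holds for $\min_{j\le k}\lambda_j(K)$.*

If $r\to\infty$ and $L/(r\log k)\to a$, this reads $\lambda_k(K)=k^{-d-\alpha(a)+o(1)}$, where

$$\alpha(a)=3-3a\quad(a\le2/5),\qquad \alpha(a)=\frac{(2+a)^2}{8a}\quad(a\ge2/5).$$

The minimum is $\alpha(2)=1$. On the circle, the spline law $k^{-4}$ therefore becomes $k^{-2+o(1)}$ at rank $r\sim L/(2\log k)$. The kernel $K$ has trace one and governs training of the readout alone, so the optimum is intermediate for that problem too.

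**Proposition 4.2 (No gain without normalization).** *Replace $u_\ell=h_\ell/|h_\ell|$ in (1) by $u_\ell=h_\ell/\sqrt r$. Then, for all $4\le r<\infty$, $L\ge1$ and $k\ge2$,*

$$\lambda_k(K)\le C_dL\,k^{-d-3}\log k,\qquad T_r(k)\ge c_d\,k^{d+1}/L .$$

**Proof idea.** Theorem 4.1 uses the same chain, without the weight $Z_0+\dots+Z_L$. For Proposition 4.2, an unnormalized Gaussian bottleneck exactly preserves the mean of the nonlinear part of the ReLU kernel. Hence $L$ layers create at most $L$ times the singularity of one layer. The details are in Appendices C–E.

## 5 Conclusion

In normalized many-branch networks, depth and rank select the frequency $\exp(L\Lambda_r'(2))$. Matching it to the bandwidth of the target lowers the cost of SGD from $k^{d+1+o(1)}$ to the optimal $k^{d+o(1)}$.

Three questions remain open. First, we make no claim about a single branch that learns features. Second, our training lower bounds concern stable step sizes, and larger steps might help at very low rank. Third, polynomially many branches approximate the kernel (Appendix F), but we prove no rate in $M$ or $n$ for the nonlinear dynamics.

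## A Notation and Branching Representation

This section writes both kernels in terms of one Markov chain.

Unless stated otherwise, constants depend only on $d$. We abbreviate $\Lambda=\Lambda_r$. The Gamma formula gives

$$\Lambda(0)=\Lambda(1)=0,\qquad\Lambda(p)=\Lambda(1-p),\qquad \mu:=e^{\Lambda(2)}=\frac{r-1}{r-2},\qquad e^{\Lambda(3)}=\frac r{r-3}\le4 .$$

On $[-1,3]$ we have $\Lambda''\asymp1/r$, and $r\Lambda''\to1$ uniformly as $r\to\infty$. In particular, $\Lambda$ increases on $[\frac12,3]$.

The function $\kappa$ is increasing and convex on $[-1,1]$ and has nonnegative Taylor coefficients. It satisfies $\kappa(-1)=0$, $\kappa(0)=1/\pi$, $\kappa(1)=\kappa'(1)=1$, and

$$\kappa(\cos\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi\asymp\theta^3\qquad(0\le\theta\le\pi). \tag{4}$$

Thus $R(\theta)=\arccos\kappa(\cos\theta)$ satisfies $c\theta\le R(\theta)\le\min(\theta,\pi/2)$ and $R(\theta)=\theta+O(\theta^2)$. It follows that

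$$\cot\tfrac{R(\theta)}2\le\cot\tfrac\theta2+C\quad(\theta\le\pi),\qquad|\cot R(\theta)-\cot\theta|\le C\quad(\theta\le\pi/2). \tag{5}$$

**The angle chain.** For two inputs, put

$$t_\ell=\kappa(u_\ell\cdot u_\ell')=\cos\theta_\ell=1-y_\ell\in[0,1].$$

Given $t_\ell=t$, the next bottleneck values $(h,h')$ are standard Gaussian vectors in $\mathbb R^r$ with correlation $t$. Let $\rho=\cos\theta'$ be the cosine of their angle. Then $(t_\ell)$ is a Markov chain with operator

$$\mathcal Pg(t)=\mathbb Eg(\kappa(\rho)).$$

We write $\mathbb E_y$ when $y_0=y$. For $r=\infty$, set $\rho=t$ and $J=1$. Appendices A–D then apply with the Gaussian step omitted.

**Lemma A.1 (Branching representation).** *There is a Markov chain $Z$ on $\{0,1,2,\dots\}$ such that*

$$\mathbb E[t^{Z_\ell}\mid Z_0=m]=\mathbb E[t_\ell^m\mid t_0=t],\qquad\mathbb E[Z_\ell\mid Z_0=m]=m\mu^\ell. \tag{6}$$

*Start it at $Z_0=1$, and put $\varphi_\ell(t)=\mathbb Et^{Z_\ell}$ and $Y=Z_0+\dots+Z_L$. Then $K=\varphi_L(\kappa(x\cdot x'))$ and $\Theta=\Xi(\kappa(x\cdot x'))$, where*

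$$\Xi(t)=\sum_{\ell=0}^L\mathbb E\big[t_\ell\,\varphi_{L-\ell}'(t_\ell)\mid t_0=t\big]=\mathbb E[Yt^{Z_L}]. \tag{7}$$

*In particular, $\mu^L\le\operatorname{tr}\Theta\le(L+1)\mu^L$.*

*Proof.* Let $\Psi$ be a Hilbert-valued function in the Gaussian Sobolev space $W^{1,2}$, with Hermite components $\Psi_j$. Mehler's formula gives

$$\mathbb E\langle\Psi(h),\Psi(h')\rangle=\sum_j\|\Psi_j\|^2t^j,\qquad\mathbb E\langle D\Psi(h),D\Psi(h')\rangle=\sum_jj\|\Psi_j\|^2t^{j-1}. \tag{8}$$

Since $r\ge3$, this applies to every $0$-homogeneous function that is $C^1$ on the sphere.

Take $\Psi(h)=\Phi(h/|h|)^{\otimes m}$, which has unit norm. Then $\mathcal P(t^m)=\sum_jQ(m,j)t^j$ for a probability vector $Q(m,\cdot)$. Its mean is

$$\mathbb E\|D\Psi\|^2=m(r-1)\,\mathbb E|h|^{-2}=m\mu.$$

Let $Z$ have transition matrix $Q$. Iterating proves (6), and $K=\mathbb Et_L=\varphi_L(t_0)$.

By (4) and Kolmogorov's criterion, each field $u\mapsto V_\ell\Phi(u)$ is almost surely $C^1$. For $2\le\ell\le L$, it maps an $(r-1)$-dimensional sphere into $\mathbb R^r$ and has bounded marginal densities. It therefore almost surely avoids zero, by Bulinskaya's lemma [3, Ch. 6].

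Hence, for $\ell<L$, we can write $f=\Psi(h_{\ell+1})$, where $\Psi$ depends only on later layers and satisfies (8). Averaged over $\Psi$, the first series in (8) is $\varphi_{L-\ell}(t)$, so the second is $\varphi'_{L-\ell}(t)$. The weights $V_{\ell+1}$ contribute $t_\ell\langle\nabla\Psi(h),\nabla\Psi(h')\rangle$ to the tangent kernel, and the readout contributes $t_L$. This proves the first equality in (7). The second follows from $t\varphi_j'(t)=\mathbb E[Z_jt^{Z_j}]$ and (6). □

## B Moments of the Angle Chain

This section proves the moment bounds behind the upper estimates on eigenvalues.

Realize one step as $h=Gu$, $h'=Gu'$, where $G$ is a standard Gaussian $r\times2$ matrix and $u,u'$ are unit vectors at angle $\theta\le\pi/2$. For any orthonormal basis $e_1,e_2$ of the plane, Gram–Schmidt gives

$$Ge_1=A\,e_1',\qquad Ge_2=\xi\,e_1'+B\,e_2'. \tag{9}$$

Here $e_1',e_2'$ are orthonormal, and $A\sim\chi_r$, $B\sim\chi_{r-1}$, $\xi\sim N(0,1)$ are independent. Put $J=B/A$. The area factor $\Delta=AB$ does not depend on the basis. Therefore, for every $v\ne0$,

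$$\mathbb E\big[\Delta^p|Gv|^{-2p}\big]=e^{\Lambda(p)}|v|^{-2p}. \tag{10}$$

Now choose $e_1$ to bisect $u$ and $u'$. Then $h,h'=b\pm b'$, with $b=\cos\frac\theta2\,Ge_1$ and $b'=\sin\frac\theta2\,Ge_2$. Since $|b+b'||b-b'|\le|b|^2+|b'|^2$,

$$\cot\frac{\theta'}2=\frac{|b+b'||b-b'|+|b|^2-|b'|^2}{2|b\wedge b'|}\le\frac{|b|^2}{|b\wedge b'|}=\frac1J\cot\frac\theta2. \tag{11}$$

**Lemma B.1 (Angle moments).** *Let $r\ge4$ and $0<y\le1$.*

*(a) $\mathbb E_yy_\ell^{p/2}\le Ce^{\ell\Lambda(p)}y^{p/2}$ for $p\in[1,3]$. If $r\ge12$, this also holds for $p\in[\frac12,1]$.*

*(b) $\mathbb E_yy_\ell^{-q/2}\le C(\ell+1)e^{\ell\Lambda(-q)}y^{-q/2}$ for $q\in[0,\frac12]$.*

*(c) $\delta(y):=\mu y-\mathbb E_yy_1\asymp y^{3/2}$.*

*Proof.* **Step 1: part (a) for $p\ge1$.** The expression

$$|h\wedge h'|^p\int_0^\infty s^{p-1}|h+sh'|^{-2p}\,ds$$

is unchanged when either vector is rescaled, so it is a function $w_p$ of their angle. By (10) and Tonelli's theorem,

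$$\mathbb Ew_p(\theta')=e^{\Lambda(p)}w_p(\theta). \tag{12}$$

For unit vectors, the substitution $s=\sin\vartheta/\sin(\theta-\vartheta)$ gives

$$w_p(\theta)=\int_0^\theta\big[\sin\vartheta\,(\cos\vartheta-\sin\vartheta\cot\theta)\big]^{p-1}d\vartheta .$$

Thus $w_1(\theta)=\theta$. For $p\in[1,3]$, the function $w_p$ increases on $(0,\pi)$ and satisfies $w_p(\theta)\asymp\theta^p$ on $(0,\pi/2]$. Since $R(\theta')\le\theta'$, iterating (12) proves the claim.

**Step 2: part (a) for $p\le1$.** We have $\sin\theta'=\Delta\sin\theta/(|Gu||Gu'|)$. Cauchy–Schwarz and (10) give $\mathbb E\sin^p\theta'\le e^{\Lambda(p)}\sin^p\theta$. It remains to show $\mathbb Eg(\rho)\le0$, where

$$g(\rho)=(1-\kappa(\rho)^2)^{p/2}-(1-\rho^2)^{p/2}.$$

Because $\kappa(\rho)\ge\rho$ and $\kappa(\rho)+\rho$ increases, $g$ is nonnegative below some $\rho_0$ and nonpositive above it.

Let $\sigma$ be the law of $\rho$ at $t=0$. For $0\le t<1$, the density $\pi_t$ of $\rho$ with respect to $\sigma$ is nondecreasing. Indeed, the joint density of $(h,h')$ depends on $\rho$ only through $\exp(t|h||h'|\rho/(1-t^2))$. Hence $\mathbb Eg(\rho)\le\pi_t(\rho_0)\int g\,d\sigma$.

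We have $\int\kappa\,d\sigma\ge\kappa(0)$ and $\int(1-\rho^2)^{-1}d\sigma=(r-2)/(r-3)$. Jensen's inequality now gives, for $r\ge12$,

$$\int g\,d\sigma\le\Big(1-\frac1{\pi^2}\Big)^{p/2}-\Big(1-\frac1{r-2}\Big)^{p/2}\le0 .$$

**Step 3: part (b).** Put $U_\ell=\cot(\theta_\ell/2)\asymp y_\ell^{-1/2}$. By (5) and (11),

$$\mathbb EU_{\ell+1}^q\le e^{\Lambda(-q)}\mathbb EU_\ell^q+C.$$

Iterate, using $\Lambda(-q)\ge0$ and $U_0\ge1$.

**Step 4: part (c).** Split

$$\delta(y)=\mathbb E[\kappa(\rho)-\rho]+\big(\mu y-\mathbb E[1-\rho]\big).$$

By (4), the first term is comparable to $\mathbb E\theta'^3$. This is at most $C\theta^3$ by (12) with $p=3$. It is at least $\theta^3$ by (12) with $p=1$ and Jensen's inequality.

Applying (8) to $h/|h|$ shows that $\mathbb E\rho$ is a probability generating function in $t$ with mean $\mu$. The second term is therefore nonnegative. To bound it above, put $v=\tan(\theta/2)$, so that $y\le2v^2\le2y$. By (11),

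$$\mathbb E[1-\rho]\ge\mathbb E\frac{2J^2v^2}{1+J^2v^2}\ge2\mu v^2-v^3\,\mathbb EJ^3\ge\mu y-4y^{3/2}.\qquad\square$$

## C Upper Bounds on the Eigenvalues

This section bounds the coefficients of $\varphi_L$ and $\Xi$, and converts these bounds into eigenvalue bounds.

**Lemma C.1 (Powers of $\kappa$).** *For $m\ge1$ and $k\ge2$,*

$$0\le\lambda_k(\kappa^m)\le Ck^{-d}\min\{(m/k^2)^{3/2},\,(k^2/m)^{1/2}\}.$$

*If $m\ge Ck^2$, then $\min_{j\le k}\lambda_j(\kappa^m)\ge cm^{-d/2}$.*

*Proof.* Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. It satisfies $|P_j|\le1$ and $|P_j'|\le P_j'(1)=j(j+d-1)/d$. Let $N_j\asymp(1+j)^{d-1}$ be the multiplicity of degree $j$. The Funk–Hecke formula reads

$$\lambda_j(\kappa^m)=c_d\int_0^\pi\kappa(\cos\theta)^mP_j(\cos\theta)\sin^{d-1}\theta\,d\theta .$$

We have $(\cos\theta)_+\le\kappa(\cos\theta)\le e^{-c\theta^2}$ and $P_j(\cos\theta)\ge1-j^2\theta^2/2$. Hence

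$$cm^{-d/2}-Cj^2m^{-d/2-1}\le\lambda_j(\kappa^m)\le Cm^{-d/2}.$$

This gives the last claim, and the upper bound for $m\ge k^2$.

By Rodrigues' formula, $\lambda_j(t^i)$ vanishes unless $i-j$ is even and nonnegative. In that case it is positive, and $\lambda_{j+2}(t^i)/\lambda_j(t^i)=(i-j)/(i+j+d+1)$. Therefore $0\le\lambda_{j+2}(\kappa^m)\le\lambda_j(\kappa^m)$, and

$$k^d\lambda_k(\kappa^m)\le C\sum_{j\ge k/2}N_j\lambda_j(\kappa^m).$$

Fatou's lemma at $t=1$ gives $\sum_jN_j\lambda_j(\kappa^m)P_j'(1)\le m$. Together with (4), this yields

$$\sum_jN_j\lambda_j(\kappa^m)\big[P_j(1-y)-1+yP_j'(1)\big]\le\kappa(1-y)^m-1+my\le Cmy^{3/2}+m^2y^2 .$$

Every bracket is nonnegative. With $y=12d/k^2$, those with $j\ge k/2$ are at least $1$. This proves the upper bound for $m\le k^2$ when $k^2\ge12d$. Smaller $k$ are absorbed in the constant. □

Summing Lemma C.1 over dyadic ranges of $m$ gives the following. Let $b_m\ge0$ be summable and $q\in[-\frac12,3]$. Then

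$$\sum_{z\le m\le2z}b_m\le Sz^{-q/2}\ \text{ for all }z\ge1\quad\Longrightarrow\quad\lambda_k\Big(\sum_mb_m\kappa^m\Big)\le CSk^{-d-q}\log k. \tag{13}$$

The factor $\log k$ can be dropped when $q\le1$.

**Step 1: the kernel $K$.** Define

$$D_\ell(y)=\mathbb E[1-(1-y)^{Z_\ell}]=\mathbb E_yy_\ell,\qquad H_\ell(y)=\mu^\ell y-D_\ell(y)=\mathbb E[yZ_\ell-1+(1-y)^{Z_\ell}].$$

Telescoping gives $H_\ell(y)=\sum_{j<\ell}\mu^{\ell-1-j}\mathbb E_y\delta(y_j)$. Since $y_j\le1$, Lemma B.1 implies

$$D_\ell(y)\le Ce^{\ell\Lambda(p)}y^{p/2}\quad(p\le2),\qquad H_\ell(y)\le C\ell e^{\ell\Lambda(p)}y^{p/2}\quad(p\ge2), \tag{14}$$

for every $p$ allowed in Lemma B.1(a). Next, $\mathbb P(Z_\ell\ge z)\le2D_\ell(1/z)$ for $z\ge1$, and $\mathbb P(Z_\ell\ge z)\le H_\ell(2/z)$ for $z\ge2$. So for all such $p$, and all $\ell,z\ge1$,

$$\mathbb P(Z_\ell\ge z)\le C\ell e^{\ell\Lambda(p)}z^{-p/2}. \tag{15}$$

Now (13) with $q=p$ proves the upper bound in Theorem 4.1.

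**Step 2: the kernel $\Theta$ for $p\in[\frac32,2]$.** Concavity gives $\varphi_j'(1-y)=D_j'(y)\le D_j(y)/y$. By (7), (14) and Lemma B.1(b),

$$\Xi(1-y)\le C\sum_{\ell=0}^Le^{(L-\ell)\Lambda(p)}\,\mathbb E_yy_\ell^{p/2-1}\le CL^2e^{L\Lambda(p)}y^{p/2-1}.$$

Here we used $\Lambda(p-2)=\Lambda(3-p)\le\Lambda(p)$. Take $y=1/(4z)$, so that $(1-y)^m\ge\frac12$ for $m\le2z$. This gives

$$\mathbb E[Y;\,z\le Z_L\le2z]\le CL^2e^{L\Lambda(p)}z^{1-p/2}. \tag{16}$$

**Step 3: the kernel $\Theta$ for $p\in[2,3]$.** The function $H_j'$ is concave and vanishes at $0$, so $H_j'(y)\le2H_j(y)/y$. Hence

$$\mu^j-(1-y)D_j'(y)=H_j'(y)+yD_j'(y)\le2H_j(y)/y+\mu^jy. \tag{17}$$

By (14), this is at most $CLe^{j\Lambda(p)}y^{p/2-1}$. Lemma B.1(a) with exponent $1$ and Jensen's inequality give $\mathbb E_yy_\ell^{p/2-1}\le Cy^{p/2-1}$. Therefore, by (7),

$$\mathbb E\big[Y(1-(1-y)^{Z_L})\big]=\Xi(1)-\Xi(1-y)\le CL^2e^{L\Lambda(p)}y^{p/2-1}.$$

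Taking $y=1/z$ proves (16) in this range too.

Apply (13) with $q=p-2$ and use $\operatorname{tr}\Theta\ge e^{L\Lambda(2)}$. Optimizing over $p$ gives $T_r(k)\ge cL^{-2}k^de^I$, the first assertion of Theorem 3.2.

## D Matching Lower Bounds on the Eigenvalues

This section constructs paths of $Z$ that attain the bounds of Appendix C.

Assume (3). By passing to subsequences, we may suppose that $L/(r\log k)\to a<\infty$, and that $r$ is either constant or tends to infinity. Put $\bar\Lambda=r\Lambda_r$ in the first case and $\bar\Lambda(p)=p(p-1)/2$ in the second. Then, uniformly on $[-1,3]$,

$$L\Lambda(p)=(a\bar\Lambda(p)+o(1))\log k .$$

Let $W_1,W_2,\dots$ be independent variables with $\log\mathbb Ee^{pW_i}=\bar\Lambda(p)$.

**Lemma D.1 (One jump).** *For $Z_0=1$ and $z\ge1$, we have $\mathbb P(z\le Z_1\le Cz)\ge cz^{-3/2}$.*

*Proof.* We have $H_1(y)=\delta(y)\ge cy^{3/2}$, and the integrand defining $H_1$ is at most $\min\{yZ_1,(yZ_1)^2\}$. By (15) with $p=3$, the events $\{yZ_1<\epsilon\}$ and $\{yZ_1>1/\epsilon\}$ contribute at most $C\sqrt\epsilon\,y^{3/2}$. For a small absolute $\epsilon$, it follows that $\mathbb P(\epsilon\le yZ_1\le1/\epsilon)\ge c\epsilon y^{3/2}$. Take $y=\epsilon/z$. □

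**Lemma D.2 (Blocks).** *Fix an integer $N$ and $\varepsilon>0$. Start $Z$ from $m=m(k)\ge k^\varepsilon$, and let $b=b(k)\le\min(Nr,L)$. Then $\frac12\log(Z_b/m)$ is asymptotically tight. If $b=Nr$, it converges in law to $W_1+\dots+W_N$.*

The sequences $m$ and $b$ are arbitrary, so these conclusions hold uniformly in them.

*Proof.* Fix $s>0$ and start the angle chain from $y_0=s/m$. Put $X_\ell=\cot\theta_\ell$. Using (9) with $e_1=u$, the Gaussian step is exactly

$$\cot\theta'=(X_\ell+\xi_{\ell+1}/A_{\ell+1})/J_{\ell+1}.$$

Let $\Pi_\ell=J_1\cdots J_\ell$. By (5), as long as the angles $\theta'$ are acute,

$$|\Pi_\ell X_\ell-X_0|\le\mathcal E:=\sum_{j<b}\big(\Pi_j|\xi_{j+1}|/A_{j+1}+C\Pi_{j+1}\big).$$

On $\{\mathcal E<X_0\}$, induction shows that they are all acute. Since $\mathbb E\Pi_j=1$, we have $\mathbb E\mathcal E\le CL=o(X_0)$. Thus $\Pi_bX_b/X_0\to1$ in probability.

The mean and variance of $\log J$ are $O(1/r)$, so $\log\Pi_b$ is tight. Since $1-\cos\theta\sim1/(2\cot^2\theta)$ as $\theta\to0$, we obtain $my_b/(s\Pi_b^2)\to1$ in probability. By (6),

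$$\mathbb Ee^{-sZ_b/m}=\mathbb E(1-s/m)^{Z_b}+o(1)=\mathbb E(1-y_b)^m+o(1)=\mathbb Ee^{-s\Pi_b^2}+o(1).$$

Finally, $\log\Pi_{Nr}$ converges in law to $W_1+\dots+W_N$, because the moment generating functions converge. Both claims follow from the continuity theorem for Laplace transforms. □

**Lemma D.3 (Paths).** *Let $a_1,a_2\ge0$ with $a_1+a_2=a$. Let $p_1,p_2\in[-\frac12,3]$ and $v_i=\bar\Lambda'(p_i)$. Suppose that $x_0\ge0$, that $x_1:=x_0+a_1v_1\ge0$, and that $x_1+a_2v_2=1$. Put*

$$I_i=p_iv_i-\bar\Lambda(p_i),\qquad\mathcal C=3x_0+a_1I_1+a_2I_2.$$

*Then, for $Z_0=1$, every $\varepsilon>0$ and all large $k$,*

$$\mathbb P\big(Y\ge k^{2x_1},\ k^{2+4\varepsilon}\le Z_L\le k^{2+12\varepsilon}\big)\ge k^{-\mathcal C-14\varepsilon}.$$

*Proof.* Let $\varepsilon'=\varepsilon/(1+a)$. By Cramér's theorem, there is a fixed $N$ such that

$$\mathbb P(|W_1+\dots+W_N-Nv_i|<N\varepsilon')>e^{-N(I_i+\varepsilon')},\qquad i=1,2.$$

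By Lemma D.2, for large $k$ the increment of $\frac12\log Z$ over $Nr$ steps satisfies the same two inequalities, from every starting state $m\ge k^\varepsilon$.

Split the steps after the first into $(a+o(1))\log k/N$ blocks of length $Nr$ and one shorter remainder. Impose the following conditions in order.

1. $Z_1\in[z,Cz]$, with $z=k^{2x_0+8\varepsilon}$.
2. The first $(a_1+o(1))\log k/N$ block increments lie within $N\varepsilon'$ of $Nv_1$.
3. The remaining block increments lie within $N\varepsilon'$ of $Nv_2$.
4. The remainder changes $\log Z$ by at most a large constant.

Under these conditions, the value of $\log Z/(2\log k)$ at the end of each block lies between $2\varepsilon$ and $6\varepsilon$ above the broken line through $x_0,x_1,1$. So Lemma D.2 applies at every stage, and the stated event occurs.

By Lemma D.1, the first condition has probability at least $ck^{-3x_0-12\varepsilon}$. By the Markov property, the blocks contribute a factor at least $k^{-a_1I_1-a_2I_2-\varepsilon-o(1)}$. By tightness, the remainder contributes a factor at least $\frac12$. □

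Since $\varepsilon$ is arbitrary, Lemmas A.1, C.1 and D.3 give, for every such path,

$$\min_{j\le k}\lambda_j(K)\ge k^{-d-\mathcal C-o(1)},\qquad\min_{j\le k}\lambda_j(\Theta)\ge k^{-d+2x_1-\mathcal C-o(1)}. \tag{18}$$

**Proof of Theorem 3.2.** Let $p$ maximize $p-a\bar\Lambda(p)$ on $[\frac32,3]$, and put $v=\bar\Lambda'(p)>0$. There are three cases.

- *Interior maximum.* Here $av=1$. Take $x_0=0$, $a_1=a$ and $p_1=p$. Then $x_1=1$ and $\mathcal C=p-a\bar\Lambda(p)$.
- *Maximum at $p=3$.* Here $av\le1$. Take $x_0=1-av$, $a_1=a$ and $p_1=3$. Then $x_1=1$ and $\mathcal C=3-a\bar\Lambda(3)$.
- *Maximum at $p=\frac32$.* Here $av\ge1$. Take $x_0=0$, $p_1=\frac32$, $p_2=-\frac12$ and $a_1-a_2=1/v$. By symmetry, $v_2=-v$ and $\bar\Lambda(p_2)=\bar\Lambda(p_1)$. Therefore
$$2x_1-\mathcal C=\tfrac12(a_1-a_2)v+a\bar\Lambda(\tfrac32)=\tfrac12+a\bar\Lambda(\tfrac32).$$

In each case $2x_1-\mathcal C=2-p+a\bar\Lambda(p)$. Since $\operatorname{tr}\Theta=k^{a\bar\Lambda(2)+o(1)}$, estimate (18) gives $T_r(k)\le k^{d+o(1)}e^I$. This matches Appendix C. □

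**Proof of Theorem 4.1.** Maximize $p-a\bar\Lambda(p)$ on $[\frac12,3]$ instead. Since $\bar\Lambda'(\frac12)=0$, the maximizer is interior or equals $3$. The first two paths above give $\mathcal C=p-a\bar\Lambda(p)$, so (18) matches Step 1 of Appendix C. □

## E Proof of Proposition 4.2

This section repeats the upper bounds for the unnormalized network.

By homogeneity, the construction of $Z$ and the kernel formulas in Lemma A.1 hold with

$$\mathcal Pg(t)=\mathbb E\big[r^{-1}|h||h'|\,g(\kappa(\rho))\big].$$

One uses $\Psi(h)=r^{-1/2}|h|\,\Phi(h/|h|)^{\otimes m}$ in (8), which has mean squared norm one. Thus $\varphi_\ell=\mathcal P^\ell t$ and $\Xi=\sum_\ell\mathcal P^\ell[t\varphi'_{L-\ell}]$.

We have two exact identities:

$$\mathbb E[r^{-1}|h||h'|\rho]=t,\qquad\mathbb E[r^{-1}|h||h'|\kappa(\rho)]=\kappa(t).$$

For the second, condition on the frozen weight $w$. Then $2\,\mathbb E[\mathrm{ReLU}(w\cdot h)\mathrm{ReLU}(w\cdot h')]=|w|^2\kappa(t)$, and $\mathbb E|w|^2=r$.

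Let $g(t)=\kappa(t)-t$, which is nonnegative and decreasing. Since $\kappa(\rho)\ge\rho$, the identities give $\mathcal Pt=t+g$ and $0\le\mathcal Pg\le g$. Hence

$$t\le\varphi_\ell(t)\le t+\ell g(t).$$

It follows that $\mathbb EZ_\ell=1$ and $\operatorname{tr}\Theta=L+1$. With $\mu$ replaced by $1$, we also get $H_\ell(y)\le C\ell y^{3/2}$. Thus $\mathbb P(Z_L\ge z)\le CLz^{-3/2}$, and (13) gives the bound on $K$.

By (17), $1-t\varphi_j'(t)\le CL\sqrt{1-t}$ on $[0,1]$. Also $t\le\mathcal P^\ell1\le1$ and $\mathcal P^\ell(1-t)\le1-t$. Cauchy–Schwarz then gives $\mathcal P^\ell\sqrt{1-t}\le\sqrt{1-t}$. Summing over $\ell$,

$$\Xi(1)-\Xi(1-y)\le CL^2\sqrt y .$$

So $\mathbb E[Y;Z_L\ge z]\le CL^2z^{-1/2}$, and (13) with $q=1$ gives $\lambda_k(\Theta)\le CL^2k^{-d-1}$. □

## F Proof of Proposition 3.1

This section connects the mean kernel to SGD on the network. In Step 1, constants may depend on $L$, $r$, $\eta$, the target and the number of steps.

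**Step 1: the limit of many branches.** For one branch, let $\mathrm{Lip}_\ell$ be the Lipschitz constant of $u\mapsto V_\ell\Phi(u)$ on the sphere, and put

$$\omega(x)=C\prod_{\ell\le L+1}(1+\mathrm{Lip}_\ell)\prod_{\ell\le L}\big(1+|h_\ell(x)|^{-1}\big).$$

The Lipschitz constants have all moments, by Fernique's theorem. The $|h_\ell(x)|$ are independent $\chi_r$ variables. For $r\ge5$, Hölder's inequality therefore gives $\mathbb E\omega(x)^{9/2}<\infty$.

We use the inequality $\big|h/|h|-\tilde h/|\tilde h|\big|\le2|h-\tilde h|/|h|$. By induction over layers, a parameter perturbation of norm $s$ changes $f(x)$ by at most $s\omega(x)$. It changes each $h_\ell(x)$ by at most $s\omega(x)|h_\ell(x)|$. On the ball $s\omega(x)\le\frac12$, the gradient of $f(x)$ is therefore continuous and bounded by $C\omega(x)$.

Let $\omega_i^*$ be the sum of $\omega_i$ over the training inputs and one independent test input $x$. The fourth-moment bound gives $\max_{i\le M}(\omega_i^*)^2=o_{\mathbb P}(\sqrt M)$. By induction over steps, the residuals are $O_{\mathbb P}(1)$, and branch $i$ has moved by at most $O_{\mathbb P}(1)\,\omega_i^*/\sqrt M$, uniformly in $i$. So all branches stay in these balls with probability tending to one.

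By the mean value theorem, one step changes $F(x)$ by

$$-\eta\,(F(x_t)-f^\star(x_t))\cdot\frac1M\sum_i\langle\nabla f_i(x),\nabla f_i(x_t)\rangle,$$

with the gradients evaluated at such perturbed parameters. The largest effect of these perturbations on one summand tends to zero almost surely and is dominated by $C(\omega_i^*)^2$. Dominated convergence and the law of large numbers show that the average tends to $\Theta(x,x_t)$. This proves (2) at the training and test inputs.

Finally, the iterates satisfy

$$|F(x)|\le O_{\mathbb P}(1)\,\frac1M\sum_i\omega_i(x)\sum_t\omega_i(x_t).$$

The prefactor does not depend on $x$, and the average has bounded moments of order $9/4$. This upgrades the convergence to $L^2(\mathbb S^d)$.

**Step 2: the upper bound.** This is the Kaczmarz argument [17]. Let $e_t=F_t-f^\star$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. For $\eta=1/\operatorname{tr}\Theta$,

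$$\|e_{t+1}\|_{\mathcal H}^2=\|e_t\|_{\mathcal H}^2-e_t(x_t)^2/\operatorname{tr}\Theta .$$

Hence $\sum_t\mathbb E\|e_t\|_2^2\le\operatorname{tr}\Theta\,\|f^\star\|_{\mathcal H}^2\le T_r(k)$. Convexity gives the first property.

**Step 3: the lower bound.** Let $f^\star$ be a unit harmonic whose eigenvalue $\lambda$ attains the minimum in $T_r(k)$. Then $\mathbb Ee_t=-(1-\eta\lambda)^tf^\star$. For $t\le T_r(k)/8$ we have $t\eta\lambda\le\frac14$, so $(1-\eta\lambda)^t\ge\frac34$. By Jensen's inequality, these iterates and their averages have expected squared error at least $9/16$. □

**Number of branches.** At a fixed input, the tangential derivative of each layer is a standard Gaussian matrix independent of that layer's value. So $|\nabla_{h_\ell}f|$ has the law of a product of $L-\ell+1$ independent copies of $J$. For $r\ge5$, the average $\Theta_M$ of $M$ realized tangent kernels therefore satisfies

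$$\mathbb E\|\Theta_M-\Theta\|_{\rm HS}^2\le(L+1)^2e^{L\Lambda(4)}/M.$$

Under (3), the right side is $k^{O(1)}/M$. Thus polynomially many branches make the operator error smaller than every eigenvalue used in Theorem 3.2.
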